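\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tS}{\tilde S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Liouville Theorem for Real-time Recurrent Learning (RTRL)\\ and the Necessity of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) changes the parameters of a recurrent neural network while its hidden layer keeps running. The convergence theory of RTRL assumes that the network forgets its past. We ask whether well-chosen learning rates can take the place of forgetting. For a fixed readout, the Jacobian determinant of an RTRL step depends on neither the learning rate nor the loss, so any contraction of volume must come from the network. We prove two consequences. First, near a network that fits the data, the worst-case error after $t$ steps is at least $|D_t|^{1/(N+d_\theta)}$ times the initial error. Here $D_t$ is the network's own Jacobian determinant over $t$ steps, $N$ is the number of hidden units and $d_\theta$ is the number of parameters. The bound holds for all learning rates, including RMSprop and Gauss--Newton preconditioning, and its exponent is attained. Second, consider networks that rotate their hidden state, such as counters and oscillators, trained on noisy labels. The average training loss of RTRL converges almost surely to chance level for every positive learning-rate schedule and every initialization, the exact solution included. Training the readout with the same power-law learning rate does not help. We give an example where gradient descent with the exact gradient succeeds on the same data with the same learning rates.
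\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) can be trained on a long data sequence by truncating backpropagation through time, or by propagating derivatives forward alongside the hidden layer. The second method is real-time recurrent learning (RTRL) \cite{WZ}. It involves no truncation and gives the exact gradient as long as the parameters are held fixed. During training the parameters move, and the hidden layer is never recomputed. It therefore carries the effects of all earlier parameter values.

We first write down the algorithm. The hidden layer $S_t\in\R^N$ has update function $g(s,x;\theta)$, with $\theta\in\R^{d_\theta}$. The loss $\ell(s,y)$ includes the readout, which is fixed unless stated otherwise. Starting from $(S_0,\theta_0)$ and $\tS_0=0$, RTRL computes
\begin{align}
S_{t+1}&=g(S_t,X_t;\theta_t),\notag\\
\tS_{t+1}&=J_t\tS_t+B_t,\label{eq:rtrl}\\
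\theta_{t+1}&=\theta_t-P_t\,\tS_{t+1}^{\top}\nabla_s\ell(S_{t+1},Y_{t+1}),\notag
\end{align}
where $J_t=\partial_sg(S_t,X_t;\theta_t)$ and $B_t=\partial_\theta g(S_t,X_t;\theta_t)$. The learning rate $P_t$ is a $d_\theta\times d_\theta$ matrix. The usual choice is $P_t=\alpha_tI$.

Lam, Sirignano and Spiliopoulos \cite{LSS} study the joint evolution of $(S_t,\tS_t,\theta_t)$ for a class of contractive sigmoid networks. They prove that the gradient of the stationary loss tends to zero from any parameter initialization. Mass\'e and Ollivier \cite{MO} prove local convergence when the network contracts along the target trajectory. In both proofs, contraction erases the effect of old parameter values. Since that effect is also proportional to the learning rate, it is natural to ask:
\begin{quote}
\emph{If the network forgets slowly, or does not forget at all, can a better choice of learning rates make up for it?}
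\end{quote}

In this paper we show that it cannot. The last line of \eqref{eq:rtrl} translates $\theta_t$ by an amount that depends only on the other coordinates, so it preserves volume. This gives a Liouville theorem for RTRL (Theorem \ref{T:Liouville}) and leads to two main results.

\medskip\noindent\textbf{(A) A sharp limit on the speed of learning.} For any smooth network and any learning rates, the worst-case local error in $(S_t,\theta_t)$ is at least
\[
\Big|\prod_{k<t}\det J_k\Big|^{1/(N+d_\theta)}
\]
times the initial error (Theorem \ref{T:Speed}). Suppose the network has memory $\tau$, in the sense that all singular values of $J_k$ are at least $e^{-1/\tau}$. Reducing the error by a factor $\varepsilon$ then takes at least
\[
\tau\,(1+d_\theta/N)\log(1/\varepsilon)
\]
steps, even with noiseless labels and a full-matrix preconditioner. The bound is attained for all widths in a family of linear networks (Theorem \ref{T:Sharp}). In that family, RTRL can be tuned to converge exponentially if and only if the recurrent matrix satisfies $|\det W|<1$. Stability of $W$ is not needed.

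\medskip\noindent\textbf{(B) Complete failure without forgetting.} Suppose that each input token rotates the hidden units by trainable angles, and that the labels are noisy. For \emph{every} sequence $\alpha_t>0$ and \emph{every} initialization, the hidden layer almost surely equidistributes, and the average loss tends to that of a uniformly random hidden state (Theorem \ref{T:Chance}). The forward derivatives of these networks are exact and grow only linearly. With a trained readout, the conclusion about the loss holds in expectation for all power-law schedules (Theorem \ref{T:Readout}).

\medskip
We know of no earlier lower bound or non-convergence theorem for RTRL that covers all learning rates. The heuristic that the parameters should move little during the forgetting time appears in \cite{OTC}. The error caused by outdated forward derivatives is bounded in \cite{Farr}; in (B) this error is zero. Exploding gradients in chaotic networks are studied in \cite{MMD}, and the growth of parameter sensitivity with memory in \cite{ZO}. Those results concern the size and conditioning of the gradient, whereas (A) is unaffected by rescaling or preconditioning it. Ollivier \cite{Oll} shows that the extended Kalman filter is preconditioned RTRL together with a correction of the hidden state. Our results quantify the cost of omitting that correction.

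Several ideas come from other fields. Trace obstructions, and their sharpness, are classical in stabilization by vibration or noise \cite{Mee,ACW}. Result (A) is an analogue for RTRL. For a single noiseless oscillator, RTRL is a composition of Chirikov standard maps \cite{Chi}. Blumenthal \cite{Blu} proves a strong law for such compositions when the kick strength grows like a high power of $t$. We use noise, but allow arbitrary kick strengths, including summable ones. Our proof of (B) adapts the idea of velocity averaging from kinetic theory \cite{GLPS}. The trained readout also needs an entropy argument of the kind used for random walks on groups \cite{KV}.

Section \ref{S:Model} specifies the networks and the data. Section \ref{S:Volume} contains the Liouville theorem and the lower bound, and Section \ref{S:Sharp} constructs learning rates that attain it. The a-priori bounds of Section \ref{S:Apriori} are used in Section \ref{S:Limit} to prove (B). Section \ref{S:Examples} gives examples and a comparison with the exact gradient.

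\section{RNN Model Architecture and Assumptions}\label{S:Model}

Throughout, $g$ is $C^2$ in $(s,\theta)$ and $\ell$ is $C^2$ in $s$. We identify parameter matrices with vectors, and write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product. Constants $C$ may change between lines.

\begin{remark}[Order of the updates]
Algorithm \eqref{eq:rtrl} uses the order of \cite{WZ,MO}. In the recursion of \cite{LSS}, an update reaches the hidden layer one step later. That recursion contains \eqref{eq:rtrl} as a special case: follow each input by an idle input at which $g(s,x;\theta)=s$, and take the prediction to be constant except at idle inputs. We make no claim about the delayed recursion on other data sequences.
\end{remark}

\subsection{General networks}

For (A), the data $(X_t,Y_t)$ form an arbitrary fixed sequence that some network fits. We call this network the teacher.

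\begin{assumption}\label{A:Fit}
\begin{enumerate}
\item There is $(S_0^*,\theta^*)$ such that the trajectory $S^*_{t+1}=g(S^*_t,X_t;\theta^*)$ satisfies $\nabla_s\ell(S_t^*,Y_t)=0$ for all $t\ge1$.
\item Each $P_t$ is a continuous function of $(S_k,\tS_k)_{k\le t+1}$ and $(\theta_k)_{k\le t}$. It may depend on $t$ and on the entire data sequence in any way.
\end{enumerate}
\end{assumption}

The second condition covers AdaGrad, RMSprop, Gauss--Newton and natural gradient preconditioners with a positive damping constant. It does not cover momentum.

\subsection{Rotation networks and data generation}

Let $\T=\R/2\pi\Z$. A \emph{rotation network} has hidden state $S_t\in\T^N$, parameters $\theta\in\R^{N\times d}$, and
\[
g(s,x;\theta)=s+\theta x,\qquad \ell(s,y)=\tfrac12|f(s)-y|^2,\qquad f\in C^2(\T^N;\R^{d_Y}).
\]
In the variables $e^{iS_t^j}$, this is a diagonal unitary recurrence with input-dependent eigenvalues. Integrals over tori are taken against the uniform probability measure.

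\begin{assumption}\label{A:Data}
\begin{enumerate}
\item The inputs $X_t$ are a deterministic sequence of standard basis vectors of $\R^d$, called tokens. Every token occurs at least once.
\item The labels are $Y_t=m_t+\eta_t$, where $(m_t)$ is deterministic and bounded. The $\eta_t$ are iid and independent of the initialization. They have mean zero, finite variance and a density.
\item The matrices $P_t$ are deterministic.
\end{enumerate}
\end{assumption}

Random $(X_t,m_t,P_t)$ that are independent of the noise and the initialization are handled by conditioning. Learning rates that depend on the run, as in RMSprop, are not covered by (B).

Let $R_t=\sum_{k<t}X_k\in\Z^d$ be the vector of token counts. The forward derivative $\tS_t$ is the linear map $\theta\mapsto\theta R_t$, and \eqref{eq:rtrl} becomes
\begin{equation}\label{eq:rot}
S_{t+1}=S_t+\theta_tX_t,\qquad \theta_{t+1}=\theta_t-K_t\xi_{t+1},\qquad \xi_t=Df(S_t)^\top(f(S_t)-Y_t).
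\end{equation}
Here $K_t\xi=P_t(\xi R_{t+1}^\top)$ is a deterministic linear map. Only $\theta_t$ modulo $2\pi$ affects the network. We may therefore view $(S_t,\theta_t)$ as a time-inhomogeneous Markov chain on $\mathcal X=\T^N\times\T^{N\times d}$.

\section{Volume Analysis}\label{S:Volume}

\subsection{The Liouville theorem}

\begin{theorem}\label{T:Liouville}
Fix the data and the matrix $P_t$. The map $(S_t,\tS_t,\theta_t)\mapsto(S_{t+1},\tS_{t+1},\theta_{t+1})$ has Jacobian determinant $(\det J_t)^{d_\theta+1}$.

If $g$ is affine in $(s,\theta)$, then $J_t$ and $\tS_t$ depend only on the inputs. The map $(S_t,\theta_t)\mapsto(S_{t+1},\theta_{t+1})$ then has Jacobian determinant $\det J_t$, and is a bijection when $\det J_t\neq0$.
\end{theorem}

\begin{proof}
One step consists of the following three substitutions, in this order:
\[
\tilde s\leftarrow\partial_sg\,\tilde s+\partial_\theta g,\qquad
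s\leftarrow g(s,X_t;\theta),\qquad
\theta\leftarrow\theta-P_t\tilde s^\top\nabla_s\ell(s,Y_{t+1}).
\]
Each changes one block of coordinates, so its Jacobian is block triangular. The first multiplies each of the $d_\theta$ columns of $\tilde s$ by $J_t$. The three determinants are therefore $(\det J_t)^{d_\theta}$, $\det J_t$ and $1$.

In the affine case the first substitution does not involve $(s,\theta)$. The second is then invertible when $J_t$ is, and the third is always invertible.
\end{proof}

Write $D_t=\prod_{k<t}\det J_k$. For affine networks we obtain a global bound, valid for any loss and any labels.

\begin{corollary}
Let $g$ be affine in $(s,\theta)$, and fix the data and the matrices $P_t$. For every ball $\mathcal B\subset\R^{N+d_\theta}$ of radius $r$ and every point $a$,
\[
\sup_{(S_0,\theta_0)\in\mathcal B}|(S_t,\theta_t)-a|\ge r\,|D_t|^{1/(N+d_\theta)}.
\]
\end{corollary}

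\begin{proof}
We may assume $D_t\ne0$. The image of $\mathcal B$ has volume $|D_t|\operatorname{vol}(\mathcal B)$, so it is not contained in any ball of smaller radius.
\end{proof}

\subsection{A lower bound for nonlinear networks}

For a nonlinear network, $\tS_t$ depends on the run, and most of the contraction in Theorem \ref{T:Liouville} takes place in the $\tS$ coordinates. Near the teacher, this part of the contraction does not affect the error. Under Assumption \ref{A:Fit}, define
\[
e_t=S_t-S^*_t,\qquad\delta_t=\theta_t-\theta^*,\qquad z_t=(e_t,\delta_t),\qquad
\Lambda_t=\limsup_{z_0\to0}\frac{|z_t|}{|z_0|}.
\]
Any guarantee $|z_t|\le C_t|z_0|$ on a neighbourhood of the teacher must have $C_t\ge\Lambda_t$. A star marks quantities evaluated on the run with $z_0=0$.

\begin{theorem}\label{T:Speed}
Under Assumption \ref{A:Fit}, for every $t\geq 1$,
\[
\Lambda_t\ge|D^*_t|^{1/(N+d_\theta)}.
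\]
\end{theorem}

\begin{proof}
If $z_0=0$, every update vanishes and $z_t=0$ for all $t$. By induction, $S_t,\tS_t,\theta_t$ and $P_t$ are continuous in $z_0$. Suppose $z_t=O(|z_0|)$. Taylor's formula gives
\begin{align*}
e_{t+1}&=J_t^*e_t+B_t^*\delta_t+o(|z_0|),\\
\nabla_s\ell(S_{t+1},Y_{t+1})&=\nabla_s^2\ell(S^*_{t+1},Y_{t+1})\,e_{t+1}+o(|z_0|).
\end{align*}
The second expression is $O(|z_0|)$. Replacing $P_t\tS_{t+1}^\top$ by its starred value therefore changes the update by $o(|z_0|)$. Hence $z_{t+1}=M_tz_t+o(|z_0|)$, where
\[
M_t=\begin{pmatrix}I&0\\-K_t^*&I\end{pmatrix}\begin{pmatrix}J^*_t&B^*_t\\0&I\end{pmatrix},\qquad
K_t^*=P_t^*(\tS^*_{t+1})^\top\nabla_s^2\ell(S^*_{t+1},Y_{t+1}).
\]
By induction, $\Lambda_t$ is the largest singular value of $M_{t-1}\cdots M_0$. The product of the $N+d_\theta$ singular values of this matrix is $|D_t^*|$.
\end{proof}

\begin{remark}[The parameter error alone]
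Suppose that $\|J_t^*\|\le q<1$ in some operator norm and that $B_t^*$ is bounded, as for the networks of \cite{LSS}. If $|\delta_t|\le C\varrho^t|z_0|$ near the teacher, with $\varrho>q$, then the linearized equation for $e_t$ gives $\Lambda_t\le C\varrho^t$. Thus $\varrho\ge\limsup_t|D_t^*|^{1/(t(N+d_\theta))}$.
\end{remark}

\begin{remark}[Mini-batches and readouts]
A mini-batch of $M$ sequences is a single network with $MN$ hidden units, and the theorem applies to that network. Suppose instead that readout parameters $c$ are also trained, with $P_t=\alpha_tI$ and $\nabla_c\ell=0$ along the teacher. The left factor of $M_t$ then has determinant $\det(I-\alpha_t\nabla_c^2\ell)$. The bound holds with each $\det J_t^*$ multiplied by this number and with $d_\theta$ counting all parameters.
\end{remark}

\section{Optimal Learning Rates}\label{S:Sharp}

We now show that the exponent in Theorem \ref{T:Speed} cannot be improved. Consider
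\begin{equation}\label{eq:lin}
g(s,x;\theta)=Ws+\theta x,\qquad\ell(s,y)=\tfrac12|s-y|^2,\qquad Y_t=S_t^*.
\end{equation}
The matrix $W$ is fixed and $\theta\in\R^{N\times d}$ is trained, so $d_\theta=Nd$. The inputs run cyclically through the standard basis of $\R^d$.

\begin{theorem}\label{T:Sharp}
Let $N,d\ge1$, and let $W$ be invertible with no eigenvalue of modulus one. There are matrices $P_t$, independent of the teacher, for which
\[
\lim_{t\to\infty}\Lambda_t^{1/t}=|\det W|^{1/(N+d_\theta)}.
\]
In particular, some choice of learning rates makes $\Lambda_t$ decay exponentially if and only if $|\det W|<1$. If $W=wI$ with $0<w<1$, the $P_t$ can be taken diagonal, nonnegative and bounded.
\end{theorem}

\begin{proof}
Put $r=|\det W|^{1/(N(d+1))}$. Theorem \ref{T:Speed} gives $\Lambda_t\ge r^t$ for all learning rates, so we need only the upper bound.

The forward derivative $\tS_{t+1}$ is the map $\theta\mapsto\sum_{k\le t}W^{t-k}\theta X_k$. On the column $\theta X_t$ it acts by $I+W^d+\dots+W^{d\lfloor t/d\rfloor}$. This matrix is invertible because $W$ has no eigenvalue of modulus one. Hence $\tS_{t+1}^\top$ has a left inverse, and every linear map $\R^N\to\R^{N\times d}$ equals $P_t\tS_{t+1}^\top$ for some $P_t$, not necessarily symmetric. Given $N\times N$ matrices $\Gamma_1,\dots,\Gamma_d$, we can therefore arrange that
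\begin{equation}\label{eq:gain}
e_{t+1}=We_t+\delta_tX_t,\qquad
\delta_{t+1}=\delta_t-\sum_{j=1}^d\Gamma_je_{t+1}X_{t+j}^\top.
\end{equation}

Let $u_t=\delta_tX_t=e_{t+1}-We_t$. Sum the second equation over $d$ consecutive steps and multiply by $X_{t+d}=X_t$. This gives
\[
u_{t+d}-u_t=-\sum_{j=1}^d\Gamma_{d+1-j}\,e_{t+j}.
\]
Thus $(e_t)$ satisfies the constant-coefficient recurrence with matrix polynomial
\[
\Pi(\zeta)=(\zeta^d-1)(\zeta I-W)+\sum_{j=1}^d\Gamma_{d+1-j}\,\zeta^j.
\]
By choosing the $\Gamma_j$, we can make $\Pi$ any monic matrix polynomial of degree $d+1$ with constant term $W$.

Take a singular value decomposition $W=U\Sigma V^\top$, and let $O$ be the permutation matrix of an $N$-cycle. Set
\[
F_1=r^{-d}\,U\Sigma OU^\top,\qquad F_2=r\,UO^\top V^\top.
\]
Since $(\Sigma O)^N=|\det W|\,I$, all eigenvalues of $F_1$ have modulus $r$. The same holds for $F_2$, because $F_2/r$ is orthogonal. Also $r^{d-1}F_1F_2=W$, so we may choose
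\[
\Pi(\zeta)=(\zeta+r)^{d-1}(\zeta I+F_1)(\zeta I+F_2).
\]
The block companion matrix of the recurrence has characteristic polynomial $\det\Pi(\zeta)$, and hence spectral radius $r$. Therefore $|e_t|\le C_\varepsilon(r+\varepsilon)^t|z_0|$ for every $\varepsilon>0$. By \eqref{eq:gain}, each column $\delta_tX_{t+j}$, $0\le j<d$, is a linear function of $e_t,\dots,e_{t+d}$ with coefficients independent of $t$. The same bound therefore holds for $\delta_t$.

If $W=wI$, choose instead $\Pi(\zeta)=(\zeta^{d+1}+w)I$, whose zeros also have modulus $r$. The update is then
\[
\delta_{t+1}=\delta_t-e_{t+1}(X_t+wX_{t+1})^\top.
\]
The RTRL gradient is $e_{t+1}v_t^\top$ with $v_t=\sum_{k\le t}w^{t-k}X_k$. For $t\ge d-1$, all entries of $v_t$ are at least $w^{d-1}$, so bounded nonnegative coordinatewise rates produce this update. For $t<d-1$ take $P_t=0$.
\end{proof}

\section{A-priori Bounds for Rotation Networks}\label{S:Apriori}

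For a rotation network $J_t=I$, so each RTRL step preserves the uniform measure on $\mathcal X$. This prevents trajectories from collapsing onto the teacher. It does not prevent them from oscillating near the teacher forever, with a small loss. The next estimate rules that out. Assumption \ref{A:Data} is in force throughout this section, and $\|\cdot\|$ is the norm of the complex space $L^2(\mathcal X)$.

\begin{proposition}\label{P:Var}
There is $\kappa\ge1$, depending only on $\sup|f|$, $\sup_t|m_t|$ and the law of $\eta_1$, with the following property. Start \eqref{eq:rot} at any time $v$ from a density $\rho\in L^2(\mathcal X)$. Then, for all $n\in\Z^N\setminus\{0\}$, all $T\ge1$ and all deterministic numbers $|\beta_t|\le1$,
\[
\E\bigg|\frac1T\sum_{t=v}^{v+T-1}\beta_te^{i\la n,S_t\ra}\bigg|^2\le5\,\|\rho\|\Big(\frac\kappa T\Big)^{1/4}.
\]
\end{proposition}

The bound does not involve the learning rates or the inputs. We prove it after two lemmas. Define the operators
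\begin{align*}
(U_t\rho)(s,\theta)&=\rho(s-\theta X_t,\theta),\\
(Q_t\rho)(s,\theta)&=\E\,\rho\big(s,\ \theta+K_tDf(s)^\top(f(s)-m_{t+1}-\eta_{t+1})\big).
\end{align*}
They describe the hidden-layer update and the parameter update. One step of \eqref{eq:rot} sends a density $\rho$ to $Q_tU_t\rho$, and $U_t$ is unitary.

Let $\varphi(b)=\E e^{i\la b,\eta_1\ra}$. There is $c_\eta>0$ such that
\begin{equation}\label{eq:char}
1-|\varphi(b)|^2\ge c_\eta\min(1,|b|^2)\qquad\text{for all }b\in\R^{d_Y}.
\end{equation}
Indeed, near zero the left side is $\la b,\operatorname{Cov}(\eta_1)b\ra+o(|b|^2)$. Since $\eta_1$ has a density, its covariance is positive definite and $|\varphi(b)|<1$ for $b\ne0$. Finally, $\varphi$ is continuous and vanishes at infinity by the Riemann--Lebesgue lemma.

The first lemma says that a parameter update can change a density only by reducing its $L^2$ norm. The reason is that the signal and the label noise enter through the same matrix.

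\begin{lemma}\label{L:Kick}
There is $\kappa\geq1$, with the dependence stated in Proposition \ref{P:Var}, such that for all $t$ and all $\rho\in L^2(\mathcal X)$,
\[
\|Q_t\rho-\rho\|^2\le\kappa\big(\|\rho\|^2-\|Q_t\rho\|^2\big).
\]
\end{lemma}

\begin{proof}
Expand $\rho(s,\theta)=\sum_{k\in\Z^{N\times d}}\hat\rho_k(s)e^{i\la k,\theta\ra}$. The operator $Q_t$ multiplies $\hat\rho_k(s)$ by
\[
\chi=\E\,e^{i\la b,\,f(s)-m_{t+1}-\eta_{t+1}\ra},\qquad b=Df(s)K_t^\top k.
\]
We have $|1-\chi|\le\min(2,M|b|)$, where $M=\sup|f|+\sup_t|m_t|+\E|\eta_1|$. Also $|\chi|=|\varphi(b)|$. By \eqref{eq:char},
\begin{equation}\label{eq:sector}
|1-\chi|^2\le\kappa(1-|\chi|^2),\qquad\kappa=\max(4,M^2)/c_\eta.
\end{equation}
Multiply by $|\hat\rho_k(s)|^2$, integrate over $s$ and sum over $k$.
\end{proof}

The total squared effect of all parameter updates on the density is therefore finite. The second lemma combines this with the mixing produced by $U_t$.

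\begin{lemma}\label{L:Avg}
Let $\rho_v\in L^2(\mathcal X)$ be complex valued, and set $\rho_{t+1}=Q_tU_t\rho_t$ for $t\ge v$. For $n\in\Z^N\setminus\{0\}$ and $T\ge1$,
\[
\sum_{u=v}^{v+T-1}\bigg|\int_{\mathcal X}e^{i\la n,s\ra}\rho_u\bigg|^2\le6\sqrt{\kappa T}\,\|\rho_v\|^2.
\]
\end{lemma}

\begin{proof}
Let $q_t=\rho_{t+1}-U_t\rho_t$. Lemma \ref{L:Kick}, applied to $U_t\rho_t$, gives $\|q_t\|^2\le\kappa(\|\rho_t\|^2-\|\rho_{t+1}\|^2)$. Hence
\[
\|\rho_t\|\le\|\rho_v\|,\qquad\sum_{t\ge v}\|q_t\|^2\le\kappa\|\rho_v\|^2.
\]
For $t,u\ge v$ define
\[
\psi_{t,u}(s,\theta)=e^{i\la n,\,s+\theta(R_u-R_t)\ra},\qquad
a_{t,u}=\int\psi_{t,u}\,\rho_t,\qquad b_{t,u}=\int\psi_{t+1,u}\,q_t.
\]
We must bound $\sum_u|a_{u,u}|^2$. The entries of $R_u$ sum to $u$, so the vectors $R_u$ are distinct. Since $n\neq0$, for fixed $t$ the functions $(\psi_{t,u})_u$ are distinct characters of $\mathcal X$. Bessel's inequality gives
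\begin{equation}\label{eq:bessel}
\sum_u|a_{t,u}|^2\le\|\rho_v\|^2\quad\text{for each }t,\qquad
\sum_{t\ge v}\sum_u|b_{t,u}|^2\le\kappa\|\rho_v\|^2.
\end{equation}

Because $R_{t+1}=R_t+X_t$, we have $\psi_{t+1,u}(s+\theta X_t,\theta)=\psi_{t,u}(s,\theta)$. Thus $\int\psi_{t+1,u}\,U_t\rho_t=a_{t,u}$, and so
\[
a_{t+1,u}-a_{t,u}=b_{t,u}.
\]
Fix an integer $w\ge1$. For $0\le j<w$, the Cauchy--Schwarz inequality yields
\[
|a_{u,u}|^2\le2|a_{u+j,u}|^2+2(w-1)\sum_{t\ge v}|b_{t,u}|^2.
\]
Average over $j$ and sum over $v\le u<v+T$. The pairs $(u+j,u)$ are distinct, and their first coordinate takes $T+w-1$ values. By \eqref{eq:bessel},
\[
\sum_{u=v}^{v+T-1}|a_{u,u}|^2\le\Big(\frac{2(T+w-1)}w+2(w-1)\kappa\Big)\|\rho_v\|^2.
\]
For $w=\lceil\sqrt{T/\kappa}\,\rceil$, the factor in parentheses is at most $4\sqrt{\kappa T}+2\le6\sqrt{\kappa T}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Var}]
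Let $\rho_t$ be the density of $(S_t,\theta_t)$, so that $\|\rho_t\|\le\|\rho\|$. For $u\ge t$, the Markov property gives
\[
\E\,e^{i\la n,S_u-S_t\ra}=\int e^{i\la n,s\ra}\;Q_{u-1}U_{u-1}\cdots Q_tU_t\big(e^{-i\la n,s\ra}\rho_t\big).
\]
Apply Lemma \ref{L:Avg} from time $t$ to the function $e^{-i\la n,s\ra}\rho_t$. By Cauchy--Schwarz,
\[
\sum_{u=t}^{t+T-1}\big|\E\,e^{i\la n,S_u-S_t\ra}\big|\le\sqrt{6T}\,(\kappa T)^{1/4}\|\rho\|.
\]
Expanding the square in the proposition bounds its expectation by $2/T$ times this quantity. Finally, $2\sqrt6<5$.
\end{proof}

\section{Convergence to Chance Level as $t\to\infty$}\label{S:Limit}

\subsection{Fixed readout}

\begin{theorem}\label{T:Chance}
Let Assumption \ref{A:Data} hold and fix any $\theta^*\in\R^{N\times d}$. Consider the following statements.
\begin{enumerate}
\item[(i)] The sequence $(S_t)$ is equidistributed on $\T^N$.
\item[(ii)] $\displaystyle\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Big(\ell(S_t,Y_t)-\int_{\T^N}\ell(s,Y_t)\,ds\Big)=0$.
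\item[(iii)] The parameters $\theta_t$ do not converge to $\theta^*$ modulo $2\pi$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] For arbitrary matrices $P_t$, statements (i)--(iii) hold almost surely for Lebesgue-almost every $(S_0,\theta_0)$.
\item[(b)] Suppose that $Df(s)$ is injective for all $s$, and that $P_t=\alpha_tI$ with arbitrary $\alpha_t>0$. Then (i)--(iii) hold almost surely for every $(S_0,\theta_0)$.
\end{enumerate}
\end{theorem}

For part (b), we first show that the label noise moves any initial condition off the exceptional set.

\begin{lemma}\label{L:AC}
Under the assumptions of Theorem \ref{T:Chance}(b), there is a time $v$ such that $(S_v,\theta_v)$ has a density on $\mathcal X$ for every deterministic $(S_0,\theta_0)$.
\end{lemma}

\begin{proof}
Lift $S_t$ to $\R^N$ and put $A_t=S_t-\theta_tR_t$. From \eqref{eq:rot},
\[
\theta_t=\theta_{t-1}-\alpha_{t-1}\xi_tR_t^\top,\qquad A_t=A_{t-1}+\alpha_{t-1}|R_t|^2\xi_t.
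\]
As an identity between $N\times(d+1)$ matrices, this gives
\begin{equation}\label{eq:affine}
(A_v,\theta_v)=(S_0,\theta_0)+\sum_{t=1}^v\alpha_{t-1}\,\xi_t\,\big(|R_t|^2,\,-R_t^\top\big).
\end{equation}
The row vectors $(|R_t|^2,-R_t^\top)$, $t\ge1$, span $\R^{d+1}$. To see this, suppose $a|R_t|^2=\la b,R_t\ra$ for all $t$. Since $|R_t|\to\infty$, we get $a=0$. Then $\la b,X_t\ra=0$ for all $t$, and $b=0$ because every token occurs. Hence, for some $v$, \eqref{eq:affine} is a surjective affine function of $(\xi_1,\dots,\xi_v)$.

The variables $\xi_1,\dots,\xi_{t-1}$ determine $S_t$ and are independent of $\eta_t$. Conditionally on them, $\xi_t$ is a surjective affine function of $\eta_t$, so it has a density. Therefore $(\xi_1,\dots,\xi_v)$ has a joint density, and so does $(A_v,\theta_v)$. The linear bijection $(A_v,\theta_v)\mapsto(S_v,\theta_v)$ and reduction modulo $2\pi$ both preserve absolute continuity.
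\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Chance}]
Start the chain at an arbitrary time $v$ from the uniform law on $\mathcal X$. The bounds of Proposition \ref{P:Var} are summable along $T_j=j^5$, so the averages in that proposition tend to zero almost surely along this subsequence. Their summands are bounded and $T_{j+1}/T_j\to1$, so the full sequence converges. Uniform approximation by trigonometric polynomials now shows that, for each bounded deterministic sequence $(\beta_t)$, almost surely
\begin{equation}\label{eq:weighted}
\frac1T\sum_{t=v}^{T}\beta_t\Big(F(S_t)-\int F\Big)\longrightarrow0\qquad\text{for all }F\in C(\T^N).
\end{equation}
The case $\beta_t=1$ is (i).

For (ii), write
\[
\ell(S_t,Y_t)-\int\ell(s,Y_t)\,ds
=\frac12\Big(|f(S_t)|^2-\int|f|^2\Big)-\Big\la m_t+\eta_t,\ f(S_t)-\int f\Big\ra.
\]
The terms without $\eta_t$ average to zero by \eqref{eq:weighted}. For $t>v$, the state $S_t$ is determined by the starting point and the noise before time $t$. The terms with $\eta_t$ are therefore martingale differences with bounded variance, and they average to zero by the martingale strong law.

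For (iii), the uniform law is preserved by $U_t$ and $Q_t$. By Fatou's lemma, for every $\varepsilon>0$,
\[
\mathbb P(\theta_t\to\theta^*)\le\liminf_{t\to\infty}\mathbb P\big(\operatorname{dist}(\theta_t,\theta^*)<\varepsilon\big)\le C\varepsilon^{Nd}.
\]

By Fubini's theorem, (i)--(iii) hold almost surely from almost every starting point at time $v$. Taking $v=0$ proves (a). For (b), take $v$ from Lemma \ref{L:AC} and use the Markov property. The first $v$ steps do not affect any of the three statements.
\end{proof}

\begin{remark}[Classification]
Part (a) also holds for any smooth loss with deterministic labels from a finite set, provided that each update is skipped independently with probability $p\in(0,1)$. This includes cross-entropy with randomly missing labels. The multiplier in Lemma \ref{L:Kick} is then $\chi=p+(1-p)\chi_0$ with $|\chi_0|=1$. Hence $|1-\chi|^2=\frac{1-p}{p}(1-|\chi|^2)$, which replaces \eqref{eq:sector}. Statement (ii) follows from \eqref{eq:weighted} with $\beta_t$ the indicator of each class.
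\end{remark}

\subsection{Trained readout}

In \cite{LSS} the readout is trained with the same learning rate as the other parameters. This supplies some contraction of volume. We show that it does not supply enough. Let $\ell(s,c,y)=\frac12|f(s,c)-y|^2$ with $c\in\R^{d_c}$. RTRL is now $S_t=S_{t-1}+\theta_{t-1}X_{t-1}$ and
\begin{align*}
\theta_t&=\theta_{t-1}-\alpha_{t-1}\nabla_s\ell(S_t,c_{t-1},Y_t)R_t^\top,\\
c_t&=c_{t-1}-\alpha_{t-1}\nabla_c\ell(S_t,c_{t-1},Y_t).
\end{align*}

\begin{assumption}\label{A:Readout}
\begin{enumerate}
\item The function $f$ is $C^2$, and it is bounded together with its first two derivatives. The matrices $\partial_sf^\top\partial_sf$ are uniformly positive definite.
\item The noise is bounded, and every token has positive lower frequency.
\item The learning rate is $\alpha_t=\alpha(t+t_0)^{-\gamma}$ with $\alpha,t_0,\gamma>0$, and $\alpha_0\|\nabla_c^2\ell\|\le1/2$ on the range of the data.
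\item The initial state $(S_0,\theta_0,c_0)$ has a bounded density with compact support.
\end{enumerate}
\end{assumption}

An example of such a readout is $f(s,c)=(2+\tanh c^1)\big(\cos(s+c^2),\sin(s+c^2)\big)$.

\begin{theorem}\label{T:Readout}
Under Assumptions \ref{A:Data} and \ref{A:Readout}, for every $\gamma>0$,
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\Big[\ell(S_t,c_{t-1},Y_t)-\int_{\T^N}\ell(s,c_{t-1},Y_t)\,ds\Big]=0.
\]
\end{theorem}

\begin{proof}
Since $\eta_t$ is centred and independent of $(S_t,c_{t-1})$, we may replace $Y_t$ by $m_t$ in the displayed expression. The functions $\ell(\cdot,\cdot,m_t)$ are uniformly bounded and uniformly Lipschitz, so their Fej\'er means in $s$ converge uniformly in $(s,c,t)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\frac1T\sum_{t<T}\E\big[g_t(c_t)e^{i\la n,S_{t+1}\ra}\big]\longrightarrow0
\end{equation}
for $n\ne0$ and uniformly bounded, uniformly Lipschitz functions $g_t$. Since $|c_{t+1}-c_t|\le C\alpha_t\to0$, we may shift the time index of $c_t$ in \eqref{eq:goal} by a bounded amount.

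Let $H_t=(S_t,\theta_t,c_t)\in\mathcal X\times\R^{d_c}$. Given $\eta_t$, the map $H_{t-1}\mapsto H_t$ consists of two volume-preserving shears followed by the update of $c$. By Assumption \ref{A:Readout}(3),
\begin{equation}\label{eq:jac}
H_{t-1}\mapsto H_t\ \text{ is a $C^1$ bijection with Jacobian determinant at least }e^{-C\alpha_{t-1}}.
\end{equation}

\emph{Case $\gamma>1$.} Here $\sum_t\alpha_t<\infty$. Thus $c_t$ stays in a fixed bounded set, and by \eqref{eq:jac} the density of $H_t$ is bounded uniformly in $t$. Moreover, $|\theta_{t+1}-\theta_t|\le C(t+1)\alpha_t\to0$. Fix $w\geq1$. Up to an error that tends to zero uniformly as $t\to\infty$, the average of $g_u(c_u)e^{i\la n,S_{u+1}\ra}$ over $t\le u<t+w$ equals
\[
\frac1w\sum_{u=t}^{t+w-1}g_u(c_t)\,e^{i\la n,\,S_t+\theta_t(R_{u+1}-R_t)\ra}.
\]
The exponentials are orthogonal functions of $\theta_t$, so this expression has second moment at most $C/w$. The upper limit of the modulus in \eqref{eq:goal} is therefore at most $C/\sqrt w$. Let $w\to\infty$.

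\emph{Case $\gamma<1$.} Substituting the update of $\theta_t$ into $S_{t+1}=S_t+\theta_tX_t$ gives
\begin{equation}\label{eq:fresh}
e^{i\la n,S_{t+1}\ra}=\zeta_t\,e^{i\la b_t(S_t,c_{t-1}),\,\eta_t\ra},\qquad
b_t(s,c)=\alpha_{t-1}\la R_t,X_t\ra\,\partial_sf(s,c)\,n.
\end{equation}
Here $|\zeta_t|=1$, and $(\zeta_t,S_t,c_{t-1})$ is independent of $\eta_t$. For large $t$ we have $C^{-1}t^{1-\gamma}\le|b_t|\le Ct^{1-\gamma}$, uniformly in $(s,c)$. Since $\varphi$ vanishes at infinity, $\E[g_t(c_{t-1})e^{i\la n,S_{t+1}\ra}]\to0$.

\emph{Case $\gamma=1$.} Formula \eqref{eq:fresh} and the bounds on $b_t$ still hold. For large $t$, they place $b_t$ in a compact annulus that excludes zero. By \eqref{eq:char}, the function
\[
\omega(b,y)=\frac{\varphi(b)\big(e^{-i\la b,y\ra}-\overline{\varphi(b)}\big)}{1-|\varphi(b)|^2}
\]
is bounded and Lipschitz in $b$ on this annulus, uniformly for bounded $y$. It satisfies
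\[
\E\,\omega(b,\eta_t)=0,\qquad\E\big[e^{i\la b,\eta_t\ra}\omega(b,\eta_t)\big]=\varphi(b).
\]
The second identity and \eqref{eq:fresh} give
\[
\E\big[g_t(c_{t-1})e^{i\la n,S_{t+1}\ra}\big]
=\E\big[g_t(c_{t-1})e^{i\la n,S_{t+1}\ra}\,\omega(b_t(S_t,c_{t-1}),\eta_t)\big].
\]
On the right, replace $c_{t-1}$ by $c_t$, at a cost $O(1/t)$. The integrand is then a bounded function of $(H_t,\eta_t)$. By the first identity, its mean would be zero if $H_t$ and $\eta_t$ were independent. Pinsker's inequality bounds the modulus of its actual mean by $C\sqrt{\mathcal I_t}$, where $\mathcal I_t$ is the mutual information of $H_t$ and $\eta_t$.

Let $h$ denote differential entropy. All densities involved are bounded and compactly supported, so the entropies below are finite. By \eqref{eq:jac} and the independence of $H_{t-1}$ and $\eta_t$,
\[
\mathcal I_t=h(H_t)-h(H_t\mid\eta_t)\le h(H_t)-h(H_{t-1})+C\alpha_{t-1}.
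\]
For large $T$ we have $|c_T|\le C\log T$, and so $h(H_T)\le C\log T$. Hence $\sum_{t\le T}\mathcal I_t\le C\log T$. By Cauchy--Schwarz, $T^{-1}\sum_{t\le T}\sqrt{\mathcal I_t}\to0$, which proves \eqref{eq:goal}.
\end{proof}

\section{Examples}\label{S:Examples}

In this section $N=1$ and $f(s)=(\cos s,\sin s)$. The labels are $Y_t=f(S_t^*)+\eta_t$, where $S_t^*=S_0^*+\theta^*R_t$. The teacher has long-run average loss $L^*=\frac12\E|\eta_1|^2$, and the constant prediction $0$ has loss $L^*+\frac12$. By Theorem \ref{T:Chance}(b), RTRL has loss $L^*+1$ almost surely, for all positive scalar learning rates. This holds however small the noise is, and even if $(S_0,\theta_0)=(S_0^*,\theta^*)$.

\subsection{Parity}

Take two tokens, drawn by independent fair coin flips, with $S_0^*=0$ and $\theta^*=(0,\pi)$. The teacher reports the parity of the number of occurrences of the second token. The pair $(X_t,S_t^*)$ is a finite, irreducible and aperiodic Markov chain. The failure of RTRL therefore occurs on geometrically ergodic data that the network can represent exactly.

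\subsection{An oscillator and the exact gradient}

Take $d=1$, so that $\theta$ is a frequency. Without noise, the errors of RTRL satisfy
\[
e_{t+1}=e_t+\delta_t,\qquad\delta_{t+1}=\delta_t-(t+1)\alpha_t\sin e_{t+1}.
\]
For $\alpha_t=K/(t+1)$ this is the standard map \cite{Chi}. The parameter plays the role of a velocity, and the gradient acts as a force without friction.

We compare RTRL with stochastic gradient descent using the exact gradient,
\begin{equation}\label{eq:exact}
\theta_t=\theta_{t-1}-\alpha_{t-1}\,t\,\nabla_s\ell(S_0+t\theta_{t-1},Y_t).
\end{equation}
Both algorithms use the forward derivative $t$. They differ only in that RTRL evaluates the loss at $S_0+\sum_{k<t}\theta_k$. The following standard recursive least-squares estimate (compare \cite{LS}) shows that this difference decides the outcome.

\begin{proposition}
Let $w_t=\lambda+\sum_{k=1}^tk^2$ and $\alpha_{t-1}=1/w_t$. Suppose $S_0=S_0^*$ and $|\theta_0-\theta^*|\le\lambda^{-1/2}$. For large $\lambda$, with probability at least $1-C\lambda^{-1/6}$, algorithm \eqref{eq:exact} satisfies $t(\theta_t-\theta^*)\to0$ and its average loss tends to $L^*$. With the same data, initialization and learning rates, the average loss of RTRL tends to $L^*+1$ almost surely.
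\end{proposition}

\begin{proof}
The last statement is Theorem \ref{T:Chance}(b). For \eqref{eq:exact}, put $\delta_t=\theta_t-\theta^*$ and $u_t=t\delta_{t-1}$. Then $\delta_t=\delta_{t-1}-(t/w_t)(\sin u_t+\nu_t)$, where $\nu_t$ has conditional mean zero and conditional variance at most $\E|\eta_1|^2$. Thus
\[
w_t\delta_t^2=w_{t-1}\delta_{t-1}^2+u_t^2-2u_t(\sin u_t+\nu_t)+\frac{t^2}{w_t}(\sin u_t+\nu_t)^2.
\]
Let $\Psi_t=w_t^{5/6}\delta_t^2$. We have $w_t\ge\lambda+t^3/3$, so for large $\lambda$ the bound $\Psi_{t-1}\le1$ implies $|u_t|\le1$, for every $t\ge1$. In that case $u_t^2\le2u_t\sin u_t$, and
\[
\E[\Psi_t\mid\eta_1,\dots,\eta_{t-1}]\le\Psi_{t-1}+C(w_t-w_{t-1})w_t^{-7/6}.
\]
The last terms sum to at most $6C\lambda^{-1/6}$, and $\Psi_0\le\lambda^{-1/6}$. Stop $\Psi_t$ when it first exceeds $1$, and add the tail of this series. The result is a nonnegative supermartingale, so $\mathbb P(\sup_t\Psi_t>1)\le C\lambda^{-1/6}$. Outside this event, $t^2\delta_t^2\le t^2w_t^{-5/6}\to0$, and hence $u_t\to0$. The strong laws for $|\eta_t|^2$ and for the martingale cross term then give the limit $L^*$.
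\end{proof}

\begin{thebibliography}{99}

\bibitem{WZ} Williams RJ, Zipser D. A learning algorithm for continually running fully recurrent neural networks. Neural Computation. 1989;1(2):270--80.

\bibitem{LSS} Lam SCH, Sirignano J, Spiliopoulos K. Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks. arXiv:2501.08040. 2025.

\bibitem{MO} Mass\'e PY, Ollivier Y. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645. 2020.

\bibitem{OTC} Ollivier Y, Tallec C, Charpiat G. Training recurrent networks online without backtracking. arXiv:1507.07680. 2015.

\bibitem{Farr} Farr N, Reddi A, D'Eramo C, Peters J. Streaming reinforcement learning under partial observability with real-time recurrent learning. arXiv:2605.24709. 2026.

\bibitem{MMD} Mikhaeil JM, Monfared Z, Durstewitz D. On the difficulty of learning chaotic dynamics with RNNs. arXiv:2110.07238. 2021.

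\bibitem{ZO} Zucchet N, Orvieto A. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. arXiv:2405.21064. 2024.

\bibitem{Oll} Ollivier Y. Online natural gradient as a Kalman filter. arXiv:1703.00209. 2017.

\bibitem{Mee} Meerkov SM. Principle of vibrational control: theory and applications. IEEE Transactions on Automatic Control. 1980;25(4):755--62.

\bibitem{ACW} Arnold L, Crauel H, Wihstutz V. Stabilization of linear systems by noise. SIAM Journal on Control and Optimization. 1983;21(3):451--61.

\bibitem{Chi} Chirikov BV. A universal instability of many-dimensional oscillator systems. Physics Reports. 1979;52(5):263--379.

\bibitem{Blu} Blumenthal A. Statistical properties for compositions of standard maps with increasing coefficient. arXiv:1710.09058. 2017.

\bibitem{GLPS} Golse F, Lions PL, Perthame B, Sentis R. Regularity of the moments of the solution of a transport equation. Journal of Functional Analysis. 1988;76(1):110--25.

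\bibitem{KV} Kaimanovich VA, Vershik AM. Random walks on discrete groups: boundary and entropy. Annals of Probability. 1983;11(3):457--90.

\bibitem{LS} Ljung L, S\"oderstr\"om T. Theory and Practice of Recursive Identification. MIT Press; 1983.

\end{thebibliography}
\end{document}
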